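\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vt}{\vartheta}

\title[Number of switches of the APM]{A uniform bound on the number of switches of the alternating projection method for an affine subspace and a product of second-order cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The alternating projection method (APM) for an affine subspace and a product of second-order cones switches between several recurrence formulas. We prove that the number of switches is bounded by a constant that depends only on the dimension. It does not depend on the subspace or on the initial point, and neither regularity nor feasibility is assumed. More generally, the orbits of a subgradient map of a convex semialgebraic function enter and leave a semialgebraic set a bounded number of times, uniformly in semialgebraic families. Hence the coordinates, the eigenvalues and the error ratios of an APM sequence consist of boundedly many monotone pieces. An example shows that the bound must grow at least exponentially with the number of cones.
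\end{abstract}
\maketitle

\section{Introduction and summary}

For an affine subspace $H$ and a closed set $K$, the alternating projection method (APM) generates the sequence $u_{k+1}=P_H(P_K(u_k))$. In conic optimization, $P_K$ is given by different formulas on different regions. For a second-order cone $\mathcal K=\{(x_0;x_1):|x_1|\le x_0\}$ there are three, according as the point lies in $\mathcal K$, in $-\mathcal K$, or in neither. For a product of $r$ cones there are $3^r$. We call an index $k$ a \emph{switch} if $u_k$ and $u_{k+1}$ lie in different regions.

Upper bounds on the convergence rate follow from error bounds \cite{BLY,DLW}, and these ignore the regions. The exact rates of Ochiai, Sekiguchi and Waki \cite{OSW,OSW2} come instead from the recurrence formula itself. In \cite{OSW} they settle the case of one second-order cone and single out the presence of several formulas as the obstacle for products. For an example with two cones they work out the transitions by hand and find that no sequence returns to a region it has left. They leave the generalization of this analysis open.

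Identification theorems show that an algorithm eventually stays in one region under a nondegeneracy or regularity condition \cite{HL,FG}. Without such a condition, \cite{FMP} confines the late iterates to a range of strata, but does not prevent movement between them. In continuous time, the corresponding question is the non-oscillation conjecture of Moussu and Kurdyka \cite{Ku}, which strengthens Thom's gradient conjecture \cite{KMP,DJK}. See \cite{GS} for surfaces and the recent preprints \cite{N1,N2} for analytic and definable gradient flows. These works on non-oscillation are not used below.

\subsection*{Purpose and contributions}
We bound the number of switches over the whole run, for all instances at once. The results are as follows.
\begin{enumerate}
\item[(i)] For every $n$ there is $N(n)$ such that every APM sequence, for every affine subspace and every product of second-order cones in $\R^n$, has at most $N(n)$ switches. The same holds for the changes of the rank of $P_K(u_k)$ when $K$ is the positive semidefinite cone (Theorem~\ref{thm:apm}).
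\item[(ii)] Every semialgebraic function of $u_k$ consists of boundedly many monotone pieces. This applies to the ratio of consecutive errors, so the semilogarithmic plot of the error has boundedly many inflections.
\item[(iii)] Both statements follow from Theorem~\ref{thm:main} on subgradient maps. That theorem also covers nonconvex $K$ and gradient descent, with a bound independent of the step size.
\item[(iv)] A product of $4m+2$ cones admits $2^{m-1}$ switches (Proposition~\ref{prop:ex}).
\end{enumerate}
The main point is the uniformity. Near a degenerate subspace, or near the boundary between initial points with different rates, the transient phases become arbitrarily long. A statement about the tail of each single sequence says nothing about them.

The proof takes an ultraproduct of orbits with more and more switches, and shows that the resulting orbit lies in an ordered field of germs. Such fields of sequences go back to Boshernitzan \cite{Bo}. The use of valuations, nested approximations and finite rank is modeled on the theory of Hardy fields \cite{Ro,ADH}. We also borrow desingularizing functions and curves of least slope from \cite{Ku,DK}, the splitting into radial and spherical motion from \cite{KMP}, and Levinson's treatment of summable perturbations \cite{Le}.

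\subsection*{Future work}
The proof gives no explicit value of $N(n)$, and we do not know whether a singly exponential bound holds. Alternating projections between two curved sets are not covered.

\subsection*{Organization}
Section~\ref{sec:pre} collects the tools. Section~\ref{sec:main} proves the main theorem by treating three cases, and Section~\ref{sec:ex} gives examples. The lemmas are proved in the appendices.

\section{Preliminary}\label{sec:pre}

\subsection{Notation and symbols}
All fields $\cR$ below are real closed and contain $\R$. \emph{Definable} means semialgebraic over the field in question. We use the Tarski--Seidenberg principle, cell decomposition and definable choice freely \cite{BCR}. The Euclidean norm is $|\cdot|$. We write $a\lesssim b$ if $|a|\le C|b|$ for some real $C$, and $a\ll b$ if this holds for every real $C>0$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. \emph{Bounded} always means bounded by a real number. Two facts are used throughout.
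\begin{itemize}
\item[(U)] Let $\cJ\ne\cR$ be a convex additive subgroup. If each value of a definable function is at most some element of $\cJ$, then a single element of $\cJ$ is an upper bound. Indeed, the supremum exists and, if positive, is less than twice a value. In particular, an estimate $\lesssim$ between definable functions that holds at each point of a non-archimedean $\cR$ holds with one constant.
\item[(C)] If $\psi$ is convex and both $y(t)$ and $\psi(y(t))$ are differentiable at $t$, then $\psi(y(t))'=\langle v,y'(t)\rangle$ for all $v\in\partial\psi(y(t))$.
\end{itemize}

\subsection{Semialgebraic functions}
The next four lemmas are proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:one}
For a definable $f:\cR\to\cR$ there are a finite set $C$ and $N\in\mathbb N$ such that $|f'(t)|\dist(t,C)\le N|f(t)|$ for $t\notin C$. In a definable family, $N$ and $\#C$ can be bounded uniformly.
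\end{lemma}

\begin{lemma}\label{lem:sard}
Let $f$, $\vt\ge0$ and a vector function $z$ be definable on $X$. Suppose that $|df|\le\vt|dz|$ along each definable curve in $X$, except at finitely many points.
\begin{enumerate}
\item There are a finite set $C$ and $N\in\mathbb N$ with $\dist(f,C)\le N\vt|z|$ on $X$.
\item If $z$ and $\vt$ are bounded, there is a bounded, continuous, nondecreasing, definable $\Psi:\cR\to\cR$ such that $\Psi'(t)\ge1/\vt(x)$ whenever $|t-f(x)|<\vt(x)^2$ and $\Psi'(t)$ exists.
\end{enumerate}
\end{lemma}

A \emph{gap} is a partition of $\cR_{>0}$ into nonempty sets $\cA<\cB$ with $2\cA=\cA$. The germs of definable functions on intervals $[a,b]$ with $a\in\cA$, $b\in\cB$ form a real closed field $\cR\langle r\rangle$, where $r$ is the identity function. A first-order statement about $r$ holds in this field if and only if it holds throughout some such $[a,b]$.

\begin{lemma}\label{lem:gap}
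Let $f\ne0$ be a scalar or vector over $\cR\langle r\rangle$.
\begin{enumerate}
\item We have $f\asymp hr^q$ with $h\in\cR_{>0}$ and a unique exponent $q\in\mathbb Q$.
\item We have $rf'\lesssim f$. If $f'\neq0$, the exponent of $rf'$ is not zero. In particular, $rf'\ll1$ if $f$ is bounded.
\item We have $f-f(r_0)\asymp rf'$ for all $r_0\in\cR$ close to the gap on a suitable side.
\end{enumerate}
\end{lemma}

\subsection{Hardy fields of sequences}\label{sec:hardy}
Let ${}^*\R$ be an ultrapower of $\R$ by a nonprincipal ultrafilter on $\mathbb N$ \cite{Go}. Fix $k^{(1)}<k^{(2)}<\cdots$ in ${}^*\mathbb N$, and put
\[
\TT=\{k\in{}^*\mathbb N: k\le k^{(j)}\text{ for some }j\in\mathbb N\}.
\]
All sequences are internal. A property holds \emph{eventually} if it holds for all large $k\in\TT$, and \emph{cofinally} if it holds for arbitrarily large $k\in\TT$. An internal property that holds for all $k\ge k_0$ in $\TT$ holds on $[k_0,\bar k]$ for some $\bar k>\TT$ (overspill). Countably many such $\bar k$ have a common lower bound beyond $\TT$ (saturation).

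We identify sequences that eventually agree, and we read the inequalities in $\lesssim$ and $\ll$ as holding eventually. The shift is $(\sigma a)_k=a_{k+1}$, and $\kappa_s=\sigma s/s$ for $s>0$. A germ $a$ is \emph{summable} if, for some $k_0\in\TT$, the sums $\sum_{j=k_0}^k|a_j|$ $(k\in\TT)$ are bounded. Increasing $k_0$ then makes them smaller than any given positive real.

A \emph{Hardy field} is a real closed field of germs containing the constants ${}^*\R$, in which each finite set lies in a $\sigma$-stable real closed subfield of finite transcendence degree over $\R$. The shift is then an automorphism. By Zorn's lemma we fix a \emph{maximal} Hardy field $\cH$.

By quantifier elimination, a first-order statement holds in $\cH$ if and only if it eventually holds in ${}^*\R$. A definable object $f$ has an instance $f_k$ at time $k$, and $f^\sigma$ is obtained by shifting its parameters. The summable elements of $\cH$ form a convex subgroup $\cI$. Every $a\in\cH$ is eventually monotone, so $\sigma a-a\in\cI$ if $a$ is bounded. A sequence of vectors is \emph{decided} if, for every definable $X$, it is eventually in $X_k$ or eventually outside $X_k$.

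\begin{lemma}\label{lem:closed}
\begin{enumerate}
\item If $v$ is decided and $\sigma v=S(v)$ with $S$ definable, then the coordinates of $v$ lie in $\cH$.
\item If $\sigma t=h(t)$, where $h$ is definable and nondecreasing on an interval containing $t$, then $t\in\cH$. In particular, $\cH$ contains the partial sums of its elements and the partial products of its positive elements.
\end{enumerate}
\end{lemma}

A \emph{system} is a definable pair $(\psi,T)$ with $\psi:\cH^n\to\cH$ convex and $Ty\in\partial\psi(y)$. An \emph{orbit} is a germ with $y_{k+1}=T_k(y_k)$. For $\xi\in\cH^n$ and $s\in\cH_{>0}$, the germ $(y-\xi)/s$ is again an orbit of a system, with potential $(\psi(\xi+sz)-s\langle\sigma\xi,z\rangle)/(s\,\sigma s)$. For a definable function $L$ we put
\[
\Delta L(y)=L^\sigma(Ty)-L(y).
\]
This telescopes along orbits.

\subsection{Lemma for finite length}
Fix a system and a real $R\ge1$. We treat two situations together.
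\begin{itemize}
\item[(a)] Let $\cR=\cH$ and $X=\{y:|y|,|Ty|\le R\}$. Put $G=\frac12|y|^2-\psi$, $\vt=|Ty-y|$ and $\sigma_y=\sigma$.
\item[(b)] Let $\cR=\cH\langle r\rangle$ for a $\sigma$-invariant gap, and let
\[
X=\{y\in\cR^n:|y|=r,\ r/R\le|Ty|\le Rr\},\quad G=-\frac{\psi}{|y|^2},\quad \vt=\Big|\frac{Ty}{|Ty|}-\frac y{|y|}\Big|.
\]
For $0<\lambda\asymp1$ in $\cR$, the formula $\sigma_\lambda f=f^\sigma(\lambda r)$ defines an automorphism of $\cR$ extending $\sigma$. Put $\sigma_y=\sigma_{|Ty|/r}$. When forming $\Delta L$, we read elements $f$ of $\cR$ as functions of $|y|$, so that $\Delta f=\sigma_yf-f$.
\end{itemize}
For such an automorphism $\tau$, let $\cJ(\tau)$ be the set of $\epsilon$ with $|\epsilon|\le|\tau f-f|$ for some bounded $f\in\cR$. It is a $\tau$-invariant convex subgroup whose elements are $\ll1$, and $\cJ(\sigma)=\cI$ in (a). In (b), Lemma~\ref{lem:gap} and the mean value theorem give
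\begin{equation}\label{eq:shifts}
\sigma_\lambda f\asymp\sigma_\mu f,\qquad\text{and}\qquad \sigma_\lambda f-\sigma_\mu f\ll\lambda-\mu\quad\text{if $f$ is bounded}.
\end{equation}
Consequently $\cJ(\sigma_\lambda)=\cJ(\sigma_\mu)$ whenever $\lambda-\mu\in\cJ(\sigma_\lambda)$. The following lemma is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:length}
In both situations the following hold.
\begin{enumerate}
\item There is a finite set $C\subset\cR$ with $\dist(G,C)\lesssim\vt$ on $X$.
\item Call $t\in\cR$ a \emph{barrier} if no $y\in X$ has both $\vt(y)$ and $G(y)-t$ in $\cJ(\sigma_y)$. For a barrier $t$ and $y\in X$, $G(y)\le t$ implies $G^\sigma(Ty)\le\sigma_yt$.
\item Let $X'\subset X$ be definable. In {\rm(a)} let $\epsilon_0=0$. In {\rm(b)} suppose that $0<\lambda\asymp1$, $0\le\epsilon_0\in\cJ(\sigma_\lambda)$, and $|Ty|/r-\lambda\lesssim\vt+\epsilon_0$ on $X'$. Then there is a bounded definable $L$ with $\vt+\epsilon_0\le-\Delta L$ on $X'$.
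\end{enumerate}
\end{lemma}

\section{Alternating projection method and the number of switches}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $(\phi_\pi,T_\pi,Z_\pi)$ be a semialgebraic family, where $\phi_\pi:\R^n\to\R$ is convex, $T_\pi(x)\in\partial\phi_\pi(x)$ for all $x$, and $Z_\pi\subset\R^n$. There is $N$ such that, for every $\pi$ and every sequence $x_{k+1}=T_\pi(x_k)$, at most $N$ indices $k$ have exactly one of $x_k,x_{k+1}$ in $Z_\pi$.
\end{theorem}

\begin{theorem}\label{thm:apm}
Let $K\subset\R^n$ be nonempty, closed and semialgebraic, let $P_K$ be a semialgebraic choice of nearest points, and let $h(u,\pi)$ be a semialgebraic function. There is $N$ such that the following hold for every affine subspace $H$, every $u_0\in H$ and every $\pi$.
\begin{enumerate}
\item The sign of $h(u_k,\pi)$ changes at most $N$ times.
\item The sequence $h(u_k,\pi)$ consists of at most $N$ monotone pieces.
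\end{enumerate}
For products of second-order cones, the number of switches is bounded in terms of $n$ alone. For the positive semidefinite cone, so is the number of changes of the rank of $P_K(u_k)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:apm}]
Write $H=\{u_*+Bt\}$ with $B^TB=I$. In the coordinate $t$, one iteration is $T(t)=B^T(P_K(u_*+Bt)-u_*)$. This is a subgradient of the finite convex function
\[
\phi(t)=\max_{v\in K}\big(\langle Bt,v-u_*\rangle-\tfrac12|v-u_*|^2\big).
\]
For each value of $\dim H$, apply Theorem~\ref{thm:main}, with parameters $(u_*,B,\pi)$, to the sets where $h$ or $h\circ T-h$ has a given sign. The regions of the projection formulas and the rank conditions are semialgebraic, and there are finitely many products of second-order cones in $\R^n$.
\end{proof}

\begin{remark}
The limit $u_\infty$ may be used as a parameter, so {\rm(2)} applies to $|u_{k+1}-u_\infty|/|u_k-u_\infty|$. Theorem~\ref{thm:main} also applies to gradient descent on a semialgebraic $f$ with $L$-Lipschitz gradient, uniformly in the step $\gamma\in(0,1/L]$. Take $\phi=\frac12|x|^2-\gamma f$.
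\end{remark}

Suppose that Theorem~\ref{thm:main} fails. Choose orbits with at least $1,2,3,\dots$ crossings and take their ultraproduct $x$, with parameter $\pi$ over ${}^*\R$. Let $k^{(j)}$ be the $j$th crossing of $x$, and form $\TT$ and $\cH$ as in Section~\ref{sec:hardy}. Then $x$ is an orbit of a system and is not decided. Hence
\begin{equation}\label{eq:notin}
x\notin\cH^n.
\end{equation}
We approximate $x$ by points $\xi\in\cH^n$. Case~1 shows that $(x-\xi)/s$ converges whenever it is bounded. Case~2 shows that $|x-\xi|$ cannot lie in a gap, so every approximation can be improved. Case~3 shows that this contradicts \eqref{eq:notin}.

\subsection{Case 1: the orbit is bounded}

\begin{proposition}\label{prop:bdd}
If an orbit $y$ is bounded, then $\sigma y-y$ is summable. Hence $y-z\ll1$ for a real vector $z$.
\end{proposition}
\begin{proof}
Sum the inequality of Lemma~\ref{lem:length}(3), in situation (a), along the orbit.
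\end{proof}

\subsection{Case 2: the norm of the orbit lies in a gap}

\begin{proposition}\label{prop:scale}
If an orbit $y$ is not eventually zero, there are $s\in\cH_{>0}$ and a real vector $z\ne0$ with $y/s-z\ll1$.
\end{proposition}

\begin{proof}
Suppose not. Put $\rho=|y|$, $\cB=\{s\in\cH_{>0}:\rho\lesssim s\}$ and $\cA=\cH_{>0}\setminus\cB$. Both sets contain constants, because $\rho$ has a largest and a smallest nonzero value on $[0,\bar k]$. So they form a gap. By Proposition~\ref{prop:bdd}, $\rho\ll s$ for all $s\in\cB$. Therefore
\begin{equation}\label{eq:new}
\text{for $a\in\cA$, no $s\in\cH$ satisfies $\max(\rho,a)\asymp s$.}
\end{equation}

\emph{Step 1: a coarse recurrence.} Fix a finite set of real unit vectors $\theta$ such that every unit vector is within $1/8$ of one of them. If $y_k\ne0$, choose such a $\theta_k$ for $y_k/\rho_k$. The functions
\[
m_\theta(r)=\inf\{|Tv|:|v|\ge r,\ |v/|v|-\theta|\le1/8\}\qquad(r>0)
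\]
are definable and nondecreasing. If $|v|\ge4|y|$ and the directions of $v$ and $Ty$ are within $1/4$, the monotonicity of $T$ gives
\[
\tfrac54|v||Tv|\ge\langle Tv,v-y\rangle\ge\langle Ty,v-y\rangle\ge\tfrac{23}{32}|v||Ty|.
\]
So, with the functions taken at time $k$ and whenever the index is defined,
\begin{equation}\label{eq:coarse}
m_{\theta_k}(\rho_k)\le\rho_{k+1},\qquad \rho_{k+1}\le2m_{\theta_{k+1}}(4r)\quad(r\ge\rho_k).
\end{equation}

Write $\theta\preceq\theta'$ if $m_\theta\lesssim m_{\theta'}$ at the gap. Choose $[a,b]$ around the gap and a real $C_0$ so that the following hold on $[a,b]$. Each $m_\theta$ is zero or $\asymp h_\theta r^{q_\theta}$ with $q_\theta\ge0$. We have $2m_\theta(4r)\le C_0m_{\theta'}(r)$ if $\theta\preceq\theta'$, and $2m_\theta(4r)<m_{\theta'}(r)$ if $\theta\prec\theta'$. After multiplying $a$ by a large real number, the condition
\begin{equation}\label{eq:neutral}
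C_0^{-1}\le m_\theta(a)/\sigma a\le C_0
\end{equation}
can hold only when $q_\theta=1$.

By \eqref{eq:coarse}, $\theta_k$ is nondecreasing for $\preceq$ on every late run of indices with $\rho_k>a_k$. If $\rho>a$ eventually, the class of $\theta_k$ is eventually constant. Otherwise every late run is preceded and followed by an index with $\rho_k\le a_k$. Applying \eqref{eq:coarse} at the two ends shows that all $\theta_k$ of the run satisfy \eqref{eq:neutral}, so that $m_{\theta_k}(r)\asymp\kappa_ar$. In both cases, with $\hat\rho=\max(\rho,a)$, we obtain $h\in\cH_{>0}$ and $q\ge0$ such that
\[
\sigma\hat\rho\asymp h\hat\rho^q,\qquad\text{and}\qquad\rho_{k+1}\asymp h_k\rho_k^q\ \text{ whenever }\rho_k>a_k.
\]

Suppose $q\neq1$. Every positive solution of $\sigma t=ht^q$ lies in $\cH$, and $\ell=\log(\hat\rho/t)$ has $\sigma\ell-q\ell$ bounded. Choose $t$ so that $\ell$ vanishes at a late $k_0\in\TT$ if $q<1$, and at some $\bar k>\TT$ given by overspill if $q>1$. Then $\ell$ is bounded, contrary to \eqref{eq:new}. Hence $q=1$. Dividing $y$ by the partial products of $h$, we may assume $h=1$. Then $\sigma\hat\rho\asymp\hat\rho$, so the gap is $\sigma$-invariant and we are in situation (b).

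\emph{Step 2: zones.} Take $C$ from Lemma~\ref{lem:length}(1). For $\gamma\in C$ put $c_\gamma=-r^2\gamma$ and $\lambda_\gamma=c_\gamma'/r$. A point $y\in X$ is a curve $y(r)$, and $y'-y/r$ is bounded and orthogonal to $y$. So (C) gives $\psi(y)'-|Ty|\lesssim r\vt$. Lemma~\ref{lem:gap}(2), applied to $\psi(y)-c_\gamma$, now yields
\begin{equation}\label{eq:mult}
|Ty|/r-\lambda_\gamma\lesssim\vt+|G-\gamma|.
\end{equation}

Consider the midpoints of adjacent elements of $C$. Those that are barriers divide $X$ into \emph{zones}, according to the value of $G$. Suppose the midpoint of $\gamma,\gamma'$ is not a barrier, as witnessed by $y$. Then $G(y)-\gamma$ and $G(y)-\gamma'$ lie in $\cJ(\sigma_y)$. By \eqref{eq:mult},
\[
\gamma-\gamma'\in\cJ(\sigma_y)=\cJ(\sigma_{\lambda_\gamma})=\cJ(\sigma_{\lambda_{\gamma'}}).
\]
In each zone choose one $\gamma$, and put $c=c_\gamma$ and $\lambda=\lambda_\gamma$. Let $\epsilon_0$ be the diameter of the part of $C$ in the zone, and put $\chi=\vt+\epsilon_0$. Then, for a real $N$,
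\begin{equation}\label{eq:zone}
|\psi(y)-c(r)|+r\big||Ty|-c'(r)\big|\le Nr^2\chi(y)\qquad\text{on the zone}.
\end{equation}
If $0<\lambda\asymp1$, Lemma~\ref{lem:length}(3) applies to the zone. If not, then $\epsilon_0=0$ and $\vt\asymp1$ on the zone, and the lemma applies with $1$ in place of $\lambda$.

Shrink $[a,b]$ so that these inequalities, those of Lemma~\ref{lem:length}(2), the order of the functions $c$, and the estimates of Lemma~\ref{lem:gap} for each $\lambda$ hold on it. On a late run with $\rho_k>a_k$, the orbit passes through the zones in the order of increasing $c$. By telescoping in each zone,
\begin{equation}\label{eq:sumchi}
\textstyle\sum\chi(y_k)\le N'\quad\text{on every such run, for one real }N'.
\end{equation}

\emph{Step 3: $\rho>a$ eventually.} Suppose not. Then $\rho$ crosses $a$ cofinally in both directions, which forces $\kappa_a\asymp1$. Divide $y$ by $a$. This preserves the form of \eqref{eq:zone}, and now $a=1$, while $\rho$ and $b$ are unbounded. Put $E=\psi-\frac12|y|^2$, and $e=c-\frac12r^2$ for each zone. Apply Lemma~\ref{lem:gap} at the gap between bounded and unbounded elements. It gives a real $r_0\ge1$ such that, for bounded $r\ge r_0$, each $e'$ has constant sign and varies by at most a fixed real factor on $[r,2r]$.

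Fix a small real $\delta>0$ and then a large real $R$. Call a step from radius $r\in(r_0,R]$ to radius $r^+\ne r$ \emph{radial} if $\chi\le\delta|r^+-r|/r$. At a radial step, \eqref{eq:zone} shows that $e'$ has the sign of $r^+-r$, that $|r^+-r|\le2|e'(r)|$, and that
\[
|E-e(r)|\le2N\delta r|e'(r)|\le|e(2r)-e(r)|.
\]
Therefore
\begin{equation}\label{eq:levels}
E\le e(2R)\text{ at outward radial steps},\qquad E\ge e(2R)\text{ at inward ones}.
\end{equation}

The orbit makes cofinally many passages through $(r_0,R]$, alternately outward and inward. By \eqref{eq:sumchi}, the non-radial steps of a passage change $\log\rho$ by an amount bounded independently of $R$. So we can assign to each passage a zone in which its radial steps, in the direction of the passage, have total length at least $1$. A zone with $e'(R)\in\cI$ is eventually never assigned.

From an outward passage to the next inward one, the orbit stays above $r_0$. So the assigned zone moves forward, and strictly so because the sign of $e'$ changes. There are finitely many zones. Hence, cofinally, an inward passage with zone $j$ is followed by an outward passage with an earlier zone $i$, for some fixed pair $i,j$. Here $e_i<e_j$, $e_i$ increases and $e_j$ decreases. Thus
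\[
e_j(2R)-e_i(2R)\ge e_i(4R)-e_i(2R)\notin\cI.
\]
By Lemma~\ref{lem:length}(1),(2) in situation (a), there is $t$ strictly between $e_i(2R)$ and $e_j(2R)$ such that $E\ge t$ persists as long as $\rho\le R$. The orbit stays in $\rho\le R$ between the two passages, so this contradicts \eqref{eq:levels}.

\emph{Step 4.} The orbit eventually stays in one zone, and $\chi(y)$ is summable. So this zone has $0<\lambda\asymp1$, and $\sigma\rho/\rho-\lambda(\rho)$ is summable. By Lemma~\ref{lem:gap}, there is $\lambda_0\in\cH$ such that $\lambda/\lambda_0-1$ is either zero, or small, of constant sign and $\asymp hr^q$ with $q\ne0$. Take $s\in\cH$ with $\kappa_s=\lambda_0$. We absorb the summable errors into a factor $\asymp1$. This gives $\varrho\asymp\rho/s$ with $\sigma\varrho/\varrho=\lambda(\rho)/\lambda_0$.

If $\lambda=\lambda_0$, then $\varrho$ is constant. Otherwise $v=\varrho^{-q}$ is monotone and $\sigma v-v\asymp h_1:=hs^q$. Then
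\[
v_k\asymp v_{k_0}+\sum_{k_0\le j<k}h_{1,j}\qquad\text{or}\qquad v_k\asymp v_{\bar k}+\sum_{k\le j<\bar k}h_{1,j},
\]
according as $v$ increases or decreases. The right-hand sides lie in $\cH$. Every case contradicts \eqref{eq:new}.
\end{proof}

\subsection{Case 3: every approximation can be improved}
By \eqref{eq:notin} and Proposition~\ref{prop:scale}, for each $\xi\in\cH^n$ the germ $|x-\xi|$ is $\asymp$ to a positive element of $\cH$, and there is $\xi'\in\cH^n$ with $x-\xi'\ll x-\xi$.

From now on, a \emph{ball} is a closed ball $B(\xi,s)\subset\cH^n$ with $x-\xi\ll s$. Let $\cN$ be the set of radii of balls. It is closed upwards, and for $s\in\cN$ it contains some $s'\ll s$. Any two balls contain a common ball, and no point lies in all balls.

Let $M$ be a definable set of least dimension $d$ that meets all balls. Then $d\ge1$. In any finite partition of $M$, some piece meets all balls. So, after a real rotation, we may assume that $M$ is the graph of a $C^2$ map $g$ on an open subset of $\cH^d$, with $|Dg|\le10^{-2}$. Write $x=(u,v)$ accordingly.

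The frontier of $M$ has smaller dimension and misses a ball. Hence $g$ is defined on the projections to $\cH^d$ of all small balls centered on $M$. We call these projections balls too. A definable subset of $\cH^d$ of dimension less than $d$ misses some ball, since otherwise its lift to $M$ would contradict the choice of $d$. Applying this to boundaries, we obtain:
\begin{equation}\label{eq:generic}
\text{every definable subset of $\cH^d$ contains a ball or misses a ball.}
\end{equation}
The next two lemmas are proved in Appendices~\ref{app:C} and~\ref{app:D}.

\begin{lemma}\label{lem:reduced}
There is a definable map $S$ on $\cH^d$ such that $e_k=u_{k+1}-S_k(u_k)$ has $e/\sigma s$ summable for all $s\in\cN$. Moreover, there are $s_0\in\cN$, $\epsilon\in\cI$, a diagonal matrix $\Lambda$ over $\cH$, and continuous definable matrix functions $E,Q$, such that eventually
\begin{gather*}
DS_k(v)=(I+E_k(v))\,Q_k(v)\Lambda_kQ_k(v)^{-1},\qquad |Q_k(v)^{\pm1}|\le2,\qquad |E_k(v)|\le\epsilon_k,\\
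|Q_{k+1}(v^+)-Q_k(v)|\le\epsilon_k+|v^+-S_k(v)|/s_{0,k+1}
\end{gather*}
for all $v,v^+$ with $|v-u_k|\le s_{0,k}$ and $|v^+-u_{k+1}|\le s_{0,k+1}$.
\end{lemma}

\begin{lemma}\label{lem:shadow}
There is a sequence $\tilde u$ with $\sigma\tilde u=S(\tilde u)$ and $\tilde u-u\lesssim s$ for all $s\in\cN$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sequence $\tilde u$ eventually lies in each ball. By \eqref{eq:generic} it is decided, so $\tilde u\in\cH^d$ by Lemma~\ref{lem:closed}. But a point has dimension less than $d$ and so misses some ball. This contradiction proves the theorem.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1: exponentially many switches}
We iterate the tent map, as Telgarsky does for neural networks \cite{Te}.

\begin{proposition}\label{prop:ex}
Let $K$ be a product of $4m+2$ second-order cones. There are an affine subspace $H$ meeting $K$ and an APM sequence with at least $2^{m-1}$ switches.
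\end{proposition}

\begin{proof}
Using only the axis of each cone, we may take $K=\R_+^{4m+2}$. Write $a_-=\min(a,0)$. Define affine functions of $z_0,\dots,z_m$ by $\ell_1=1-2z_0$ and $\ell_{i+1}=8z_i-6\ell_i-1$. In the variables $t_i=\varepsilon^iz_i$, put
\[
f=\frac\eta8(-z_0)_-^2+\frac18\sum_{i=1}^m\varepsilon^{2i}\big((z_i-\ell_i)_-^2+(\ell_i-z_i)_-^2+(z_i)_-^2\big)=\frac12|(b+At)_-|^2,
\]
where $A$ has $3m+1$ rows. For $z_0\ge0$, the map $t\mapsto t-\nabla f(t)$ reads
\[
z_0\mapsto(1-\eta/4)z_0+O(\varepsilon^2),\qquad z_i\mapsto z_i-\tfrac14\big(z_i-\ell_i+(z_i)_-\big)+O(\varepsilon^2).
\]
At $\varepsilon=0$ the $i$th map is a contraction in $z_i$. Its fixed point has the sign of $\ell_i$ and satisfies $4z_i-3\ell_i=|\ell_i|$, so that $\ell_{i+1}=2|\ell_i|-1$. As $z_0$ runs from $1$ to $0$, the equilibrium value of $z_m$ therefore changes sign $2^{m-1}$ times. By induction on $i$, the orbit started at the equilibrium with $z_0=1$ stays within $O(\eta)$ of the equilibria. Fix a small $\eta$. The sign changes occur within finitely many steps, so they persist for small $\varepsilon>0$.

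As $\varepsilon\to0$, $A^TA\to\operatorname{diag}(\eta/4,3/4,\dots,3/4)$. Append to $A$ the $m+1$ rows of $(I-A^TA)^{1/2}$, obtaining $B$ with $B^TB=I$. Append large constants to $b$, obtaining $u_*$, so that the new coordinates of $u_*+Bt$ are positive during these steps and at $z=(0,1,\dots,1)$. This last point is feasible, and during these steps the APM for $H=\{u_*+Bt\}$ is $t\mapsto t-\nabla f(t)$.
\end{proof}

\subsection{Example 2: three sets}
Project cyclically onto three lines through the origin of $\R^2$ at mutual angles $\pi/3$. Each cycle multiplies the iterate by $-1/8$. Thus Theorem~\ref{thm:apm} does not extend to cyclic projections.

\appendix
\section{Proofs of Lemmas~\ref{lem:one}--\ref{lem:closed}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:one}}
By transfer it suffices to treat families over $\R$. Piecewise, $f$ is constant or a branch of an algebraic function of degree at most $p$, with $p$ uniform. Let $C$ contain $0$, the break points, and the real parts of the zeros, poles and branch points of the nonconstant branches. On the complex disc of center $t$ and radius $\dist(t,C)$, a nonconstant branch is holomorphic, zero-free and at most $p$-valent. Such a function on a disc of radius $\varrho$ satisfies $\varrho|f'|\le4p|f|$ at the center \cite[Theorem 5.1]{Ha}.

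\subsection{Proof of Lemma~\ref{lem:sard}}
(1) Let $x(t)$ be definable with $f(x(t))=t$. Lemma~\ref{lem:one}, applied to the coordinates of $z(x(t))$, gives
\[
1\le\vt|z'|\le N\vt|z|/\dist(t,C).
\]
Let $\mu(t)=\inf\{\vt|z|:f=t\}$. Where $\mu>0$, choose $x(t)$ with $\vt|z|\le2\mu$. It remains to see that $\mu$ has finitely many zeros. If it vanished on an interval, choose there a definable family of curves with $\vt|z|\le\varepsilon$. The length of the interval would be at most $2N\varepsilon\,\#C$ for all $\varepsilon>0$, which is absurd.

(2) Let $\mu(t)=\inf\{\vt:f=t\}$, which is positive off $C$ by (1). Choose $x(t)$ with $\vt\le2\mu$. Let $\Psi_0$ be a continuous primitive of $2\sum_i|z_i(x(t))'|$, extended by zero off $f(X)$, with $\Psi_0(0)=0$. Since the $z_i(x(t))$ are bounded and piecewise monotone, $\Psi_0$ is definable and bounded. Also $\Psi_0'\ge1/\mu$ on $f(X)$, off a finite set.

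Apply Lemma~\ref{lem:one} to $\Psi_0'$, with a set $C'$ containing all exceptional points. Let $|t-f(x)|<\vt(x)^2$. If $\dist(f(x),C')\ge2\vt^2$, then $\Psi_0'(t)\ge2^{-N}/\vt$. Otherwise $|t-c|\le3\vt^2$ for some $c\in C'$. So it suffices to add to $\Psi_0$ bounded truncations of the functions $\operatorname{sgn}(t-c)\sqrt{|t-c|}$ $(c\in C')$, and to multiply by a real constant.

\subsection{Proof of Lemma~\ref{lem:gap}}
It suffices to treat scalars, and for vectors to use the largest coordinate. No element of $\cR$ is $\asymp r$, so each polynomial in $r$ has a dominant term. In an algebraic equation for $f$, two terms have the same order. This gives (1). Lemma~\ref{lem:one} gives $rf'\lesssim f$, because $\dist(r,C)\ge r/2$.

Let $rf'\asymp hr^q$, with constant sign, on $[a,b]$. If $q=0$, then $f(at)-f(a)\asymp h\log t$ uniformly for real $t\ge2$. This contradicts (1) at the gap between bounded and unbounded $t$. So $q\ne0$. Integrating from $a$ if $q>0$, and from $b$ if $q<0$, gives (3).

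\subsection{Proof of Lemma~\ref{lem:closed}}
(1) The germs $f(v)$ with $f$ definable form a real closed field, and $\sigma(f(v))=f^\sigma(S(v))$. Adjoining $v$ raises transcendence degrees by a finite amount. So this is a Hardy field, and it equals $\cH$ by maximality.

(2) Let $a\in\cH$ be in the interval. If $h(a)>\sigma a$, then once $t_k\ge a_k$ at a late index, $t>a$ from the next index on. The case $h(a)<\sigma a$ is symmetric. If $h(a)=\sigma a$, both $t\ge a$ and $t\le a$ persist. So $t-a$ eventually has a constant sign. Hence $t$ is decided, and (1) applies.

\section{Proof of Lemma~\ref{lem:length}}\label{app:B}

(1) By (C), Lemma~\ref{lem:sard} applies to $G$, with $z=y$ in (a) and $z=Ry/r$ in (b). Let $C$ and $\Psi$ be given by that lemma.

(2) The vector $\sigma_y(Ty)$ is a subgradient of $\psi^\sigma$ at $\sigma_yy$. The subgradient inequality, evaluated at $Ty$, rearranges to
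\[
G^\sigma(Ty)\le\sigma_y(G(y))-\tfrac\beta2\big((\sigma_y\vt)^2-|\sigma_y\zeta-\zeta|^2\big).
\]
In (a), $\beta=1$ and $\zeta=Ty$. In (b), where $|\sigma_yy|=|Ty|$, we have $\beta=\sigma_y(|Ty|/r)$ and $\zeta=Ty/|Ty|$. Since $\vt$ and $\zeta$ are bounded, we obtain, with $c_0=1/(4R)$,
\begin{equation}\label{eq:descent}
G^\sigma(Ty)\le\sigma_y(G(y))-c_0\vt^2+\epsilon^2\qquad\text{for some }\epsilon\in\cJ(\sigma_y).
\end{equation}
Let $G(y)\le t$. If $\vt\notin\cJ(\sigma_y)$, the claim follows at once. Otherwise $t-G(y)\notin\cJ(\sigma_y)$, so $\sigma_y(t-G(y))>\epsilon^2$, and the claim follows again.

(3) Let $\tau=\sigma$ in (a) and $\tau=\sigma_\lambda$ in (b), and put $\cJ=\cJ(\tau)$. By \eqref{eq:shifts},
\begin{equation}\label{eq:near}
\sigma_yf-\tau f\ll\vt+\epsilon_0\qquad(y\in X',\ f\text{ bounded}).
\end{equation}
Call $y\in X'$ \emph{slow} if $\vt\in\cJ$, and \emph{fast} otherwise. For slow $y$ we have $\cJ(\sigma_y)\subset\cJ$. For fast $y$, all elements of $\cJ(\sigma_y)$ are $\ll\vt$, and \eqref{eq:descent} gives $G^\sigma(Ty)\le\sigma_y(G-c_0\vt^2/2)$. So for a bounded, nondecreasing, definable $\Theta$,
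\begin{equation}\label{eq:fast}
\Delta(\Theta\circ G)\le\Theta(G-c_0\vt^2/2)-\Theta(G)+c_0\vt/20\qquad\text{at fast points}.
\end{equation}
We construct such a $\Theta$, continuous, with two properties.
\begin{itemize}
\item[(F)] At fast points, $\Theta'\ge1/\vt$ on at least half of $[G-c_0\vt^2/2,G]$.
\item[(S)] At slow points, $\Delta(\Theta\circ G)$ is at most an element of $\cJ$.
\end{itemize}

The function $\Psi$ satisfies (F). So the definable set $Z=\{y\in X':\Delta(\Psi\circ G)>0\}$ consists of slow points. For $y\in Z$ let $\gamma\in C$ be nearest to $G(y)$. By (1) and \eqref{eq:descent}, the definable functions $|G-\gamma|$ and $G^\sigma(Ty)-\sigma_y\gamma$ are pointwise bounded above in $\cJ$. By (U), the $\tau$-invariance of $\cJ$, and \eqref{eq:shifts}, there is $0\le w\in\cJ$ with
\[
G(y)\ge\gamma-w,\qquad G^\sigma(Ty)\le\sigma_y(\gamma+w)\qquad(y\in Z).
\]

Let $W$ be the closed $w$-neighborhood of $C$. Let $\varpi$ be the continuous function with $\varpi(0)=0$, slope $0$ on $\Psi(W)$, and slope $1$ elsewhere. We check (S) for $\Psi_1=\varpi\circ\Psi$. On $Z$ it holds because $\Psi_1$ is constant on $[\gamma-w,\gamma+w]$. At slow points outside $Z$, the value of $\Psi\circ G$ does not increase. The break points of $\varpi$ are bounded, so $\sigma_y$ changes $\varpi$ only by an element of $\cJ$, and (S) holds there too.

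If $\sqrt w\in\cJ$, then $w\ll\vt^2$ at fast points. So $\Theta=\Psi_1$ satisfies (F) as well.

Suppose $\sqrt w\notin\cJ$. Then $\sigma_yw\asymp w$ at slow points. Let $\Psi_2$ be a bounded continuous function with slope $1/w$ on $W$ and slope $0$ elsewhere. By \eqref{eq:fast}, points with $\Delta(\Psi_2\circ G)>\vt$ are slow. At these points \eqref{eq:descent} shows that $\sqrt{w\,\Delta(\Psi_2\circ G)}\in\cJ$. By (U) there is $\epsilon_1\in\cJ$ with $\epsilon_1\ge w$ and
\[
\Delta(\Psi_2\circ G)\le\vt+\epsilon_1^2/w\qquad\text{on }X'.
\]
Since $w/\epsilon_1$ is bounded, $\Theta=\Psi_1+(w/\epsilon_1)\Psi_2$ satisfies (S). Its slope on $W$ is $1/\epsilon_1$, so it satisfies (F).

Put $L_0=(5/c_0)\,\Theta\circ G$. By (F), (S), \eqref{eq:fast} and (U), we have $\vt+\Delta L_0\le\epsilon_2$ on $X'$ for some $\epsilon_2\in\cJ$ with $\epsilon_2\ge\epsilon_0$. Choose a bounded $f\in\cR$ with $\epsilon_2\le f-\tau f$. By \eqref{eq:near}, $\Delta f\le-\epsilon_2+(\vt+\epsilon_0)/4$. Thus $L=2L_0+4f$ has the required property.

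\section{Proof of Lemma~\ref{lem:reduced}}\label{app:C}

\subsection{Germs on balls}
By \eqref{eq:generic}, the germs of definable functions on balls of $\cH^d$ form a real closed field $\cG$. Apply Lemma~\ref{lem:one} in each variable. The exceptional sets have dimension less than $d$, so they miss a ball. Hence
\begin{equation}\label{eq:D}
\text{for each $h\in\cG$ there is $\delta\in\cN$ with $|\nabla h|\le|h|/\delta$.}
\end{equation}
In particular, each $h\in\cG$ is $\asymp$ to an element of $\cH$.

Now let $r$ come from a gap of $\cH$, which is then also a gap of $\cG$. A definable set containing the generic point $(u,r)$ contains a set $B\times[a,b]$ with $B$ a ball, because the ends of its fibers are $\asymp$ to elements of $\cH$. So \eqref{eq:D} also holds on $\cG\langle r\rangle$, for the gradient in $u$.

Let $f$ be definable, bounded and $\ell$-Lipschitz on the unit ball, with $\ell$ real. For $z$ over $\cH$ we have $|f^\sigma(z)-f(z)|\le\ell|\sigma z-z|+|\sigma(f(z))-f(z)|\in\cI$. By (U),
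\begin{equation}\label{eq:P}
|f^\sigma(z^+)-f(z)|\le\ell|z^+-z|+\epsilon\qquad\text{for one }\epsilon\in\cI.
\end{equation}
By \eqref{eq:D}, this applies with $\ell=1$ to $f(z)=h(\xi+sz)$, for bounded $h\in\cG$ and all small balls $B(\xi,s)$.

An element of an ordered extension of $\cH$ is \emph{negligible} if its absolute value is below every positive element of $\cH\setminus\cI$. A negligible element of $\cG$ is at most an element of $\cI$ in absolute value. A pair $(a,a^+)$ is \emph{steady} if, for all small balls $B(\xi,s)$, the point $a$ lies in the ball and
\[
(a^+-\sigma\xi)/\sigma s-(a-\xi)/s\quad\text{is negligible}.
\]
If this holds for one ball, it holds for every ball containing it.

\subsection{A steady point}
By Proposition~\ref{prop:bdd}, $z=(x-\xi)/s$ has summable increments for every ball. Consider the sets $\{k\in\TT:|z_{k+1}-z_k|\le m_k\}$, for all balls and all positive $m\in\cH\setminus\cI$. Any finitely many of them have a cofinal intersection. Take an ultrafilter on $\TT$ containing these sets and the tails of $\TT$, and let $\cF\supset\cH$ be the corresponding ultrapower of ${}^*\R$. In $\cF$, the points $x=(u,v)$ and $x^+=Tx=(u^+,v^+)$ form a steady pair. Also $|v-g(u)|<\cN$ and $|v^+-g^\sigma(u^+)|<\sigma\cN$.

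We split each of the two points orthogonally to the tangent space at the \emph{other} one:
\begin{equation}\label{eq:cross}
\begin{aligned}
x&=p+w,& p&=(\bar u,g(\bar u)),& w&\perp T_{p^+}M^\sigma,\\
x^+&=p^++w^+,& p^+&=(\bar u^+,g^\sigma(\bar u^+)),& w^+&\perp T_pM.
\end{aligned}
\end{equation}
These conditions say that $(\bar u,\bar u^+)$ is a fixed point of
\[
(\bar u,\bar u^+)\mapsto\big(u+Dg^\sigma(\bar u^+)^T(v-g(\bar u)),\ u^++Dg(\bar u)^T(v^+-g^\sigma(\bar u^+))\big).
\]
This map preserves the set $|\bar u-u|\le|v-g(u)|$, $|\bar u^+-u^+|\le|v^+-g^\sigma(u^+)|$. Brouwer's theorem gives a solution, with $|w|<\cN$. We choose it as a definable function of $x$.

For a small ball centered on $M$, put $\hat p=(p-\xi)/s$ and $\hat w=w/s$. Define $\hat p^+,\hat w^+$ likewise with $\sigma\xi,\sigma s$. Let $\alpha$ be the norm of the first block of $\hat p^+-\hat p$, and $\beta$ the norm of the second block of $\hat w^+-\hat w$. The following bounds hold up to negligible terms. By \eqref{eq:P}, the second block of $\hat p^+-\hat p$ has norm at most $\alpha/100$. By the orthogonality relations, \eqref{eq:P} for $Dg$, and $\hat w\ll1$, the first block of $\hat w^+-\hat w$ has norm at most $(\alpha+\beta)/100$. The sum of the two differences is negligible, so $\alpha$ and $\beta$ are negligible. Thus
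\begin{equation}\label{eq:steady}
(\bar u,\bar u^+)\text{ is steady, and $(w^+-\kappa_sw)/\sigma s$ is negligible for small }s\in\cN.
\end{equation}
Evaluation at $\bar u$ embeds $\cG$ in $\cF$.

\subsection{The map $S$}
Consider the definable set of all $(p,p^+,w,w^+)$ satisfying \eqref{eq:cross} with $x^+=Tx$. On it put $\Phi=\phi_\pi(x)-\langle p^+,w\rangle$. By (C) and the two orthogonality relations,
\[
d\Phi=\langle\omega,d\bar u\rangle+\langle w^+,dw\rangle,\qquad \omega=\omega(\bar u,\bar u^+):=\bar u^++Dg(\bar u)^Tg^\sigma(\bar u^+).
\]
We restrict this set according to the size of $w$ at our point of $\cF$.
\begin{itemize}
\item If $w=0$, restrict to $w=0$ and put $\nu=0$.
\item If $0<|w|\le a$ with $a\in\cH\setminus\cN$, restrict to $|w|\le a$. Subtract $\kappa_a|w|^2/2$ from $\Phi$, and put $\nu=w^+-\kappa_aw$.
\item Otherwise $r=|w|$ lies in the gap whose upper set is $\cN$. The lower set is nonempty, since the nonzero values of the internal sequence $|w_k|$ on $[0,\bar k]$ have a minimum. Restrict to $|w|=r$, and let $\nu$ be the component of $w^+$ orthogonal to $w$.
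\end{itemize}
Let $\cG'=\cG$ in the first two cases and $\cG'=\cG\langle r\rangle$ in the third. In all cases
\[
d\Phi=\langle\omega,d\bar u\rangle+\langle\nu,dw\rangle.
\]
At our point, $\nu/\sigma s$ is negligible by \eqref{eq:steady}. In the second case we also use that $|\kappa_s-\kappa_a|a/\sigma s=|a/s-\sigma(a/s)|\in\cI$.

The fiber over $\bar u$ is definable over $\cG'$. Lemma~\ref{lem:sard}(1) gives a finite $C\subset\cG'$ with $\dist(\Phi,C)\le N|w||\nu|$ on it. A point of the fiber with coordinates in $\cG'$ is a function of $\bar u$, and we may differentiate it. For the nearest $c\in C$, \eqref{eq:D} gives
\[
\omega-\nabla c=\nabla(\Phi-c)-(Dw)^T\nu\lesssim|w||\nu|/\delta\ll\nu.
\]
So $\min_{c\in C}|\omega-\nabla c|\le|\nu|$ at all points of the fiber over $\cG'$. By Tarski--Seidenberg this also holds at our point of $\cF$. Fix the corresponding $c$.

For a small ball put $t=\omega(\bar u,\sigma\xi+\kappa_s(\bar u-\xi))\in\cG^d$. By \eqref{eq:steady}, $(\nabla c-t)/\sigma s$ is negligible. In the third case, Lemma~\ref{lem:gap} gives $r_0\in\cH$, independent of $t$, with
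\[
\nabla c-\nabla c(\cdot,r_0)\lesssim r\,\partial_r\nabla c\lesssim\nabla c-t.
\]
Replacing $c$ by $c(\cdot,r_0)$, we may assume $c\in\cG$ in all cases.

The map $\omega(u,\cdot)$ is the identity plus a $10^{-4}$-Lipschitz map. So the equation $\omega(u,S)=\nabla c(u)$ has a solution $S\in\cG^d$, and $(u,S(u))$ is steady over $\cG$. The sequence $u_k$ eventually lies in each ball. Hence, by Proposition~\ref{prop:bdd}, $e/\sigma s$ is summable for all $s\in\cN$.

\subsection{The derivative of $S$}
Differentiating $\omega(u,S)=\nabla c$ shows that
\[
A=\big(I+Dg(u)^TDg^\sigma(S)\big)DS
\]
is symmetric. By \eqref{eq:P}, the first factor differs from $P=I+Dg^TDg$ by a negligible matrix. Diagonalize $P^{-1/2}AP^{-1/2}$ by an orthogonal matrix $O$ over $\cG$, and put $Q=P^{-1/2}O$. Then
\[
DS=(I+E)Q\Lambda Q^{-1},
\]
with $E$ negligible and $\Lambda$ diagonal over $\cG$. The estimate for $Q_{k+1}(v^+)-Q_k(v)$ follows from \eqref{eq:P} and steadiness.

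It remains to replace $\Lambda$ by a matrix over $\cH$. Let $\lambda\ne0$ be a diagonal entry, and put $\alpha=|\nabla\lambda|/|\lambda|$. If $\alpha s$ is negligible for some $s\in\cN$, then $\lambda/\lambda(\xi)-1$ is negligible for the center $\xi$ of a small ball. It can then be absorbed into $E$, and we are done. Suppose that no $\alpha s$ is negligible.

For small $s\in\cN$ put $\beta(s)=|\lambda/\kappa_s-1|$. Steadiness and \eqref{eq:D} give $|DS-\kappa_sI|\le\epsilon\kappa_ss/\delta$ for some $\epsilon\in\cI$ and $\delta\in\cN$ with $\delta\le s$. Applying this to the column of $Q$ belonging to $\lambda$, and using that $\alpha\delta$ is not negligible, we get
\[
\beta(s)\lesssim(\epsilon+|E|)s/\delta\ll\alpha s\le1.
\]
On the other hand, \eqref{eq:D} for $\lambda/\kappa_s-1$ gives $\alpha\delta'\lesssim\beta(s)$ for some $\delta'\in\cN$. Thus $\beta(s)$ is not negligible, and we can choose $s_1,s_2,\ldots\in\cN$ with $s_{j+1}\asymp\beta(s_j)/\alpha$. Then $\beta(s_{j+1})\ll\beta(s_j)$, so
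\[
\kappa_{s_j/s_{j+1}}-1\asymp\beta(s_j).
\]
These elements are not summable and have pairwise different orders. If $s\asymp1$, then $\kappa_s-1\in\cI$. Hence no nontrivial product of integer powers of the $s_j/s_{j+1}$ is $\asymp1$.

Let $\cH_0\subset\cH$ be a $\sigma$-stable real closed subfield of finite transcendence degree over $\R$, over which $S$, $\lambda$ and $s_1$ are defined. The germs definable over $\cH_0$ form a field $\cG_0\subset\cG$ of finite transcendence degree over $\R$. If $s_j\asymp t\in\cG_0$, then $t^\sigma(S)/(\kappa_{s_j}t)-1$ is negligible by \eqref{eq:P}. Therefore
\[
s_{j+1}\asymp|\lambda t/t^\sigma(S)-1|/\alpha\in\cG_0.
\]
So every $s_j/s_{j+1}$ is $\asymp$ to an element of $\cG_0$. Distinct monomials in these elements have different orders, so they are algebraically independent over $\R$. This contradiction completes the proof.

\section{Proof of Lemma~\ref{lem:shadow}}\label{app:D}

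\subsection{A majorant}
For $\lambda\in\cH_{>0}$ take $\Pi\in\cH_{>0}$ with $\kappa_\Pi=\lambda$, and put
\[
A(k,l)=\sum_{k\le j<l}|e_j|/\Pi_{j+1}.
\]
Let $s\in\cN$. The germ $\hat s=s/\Pi$ is monotone and $e/\sigma s$ is summable. So there is $k(s)\in\TT$ with
\begin{equation}\label{eq:A}
A(k,l)\le\max(\hat s_k,\hat s_l)\qquad(k(s)\le k\le l\in\TT).
\end{equation}
Call $\lambda$ \emph{backward} if for all large $k\in\TT$ there is $l\in\TT$ with $A(k,l')\le2A(k,l)$ for all $l'\in\TT$. Otherwise call it \emph{forward}. Increasing $\lambda$ multiplies the terms of $A$ by a decreasing factor, so it preserves being backward. We declare $0$ to be forward.

Let $\lambda$ be backward. By overspill and saturation there is $\bar k>\TT$ such that each large $k\in\TT$ has some $l\in\TT$ with $A(k,\bar k)\le2A(k,l)$. We claim that eventually
\[
W^{\rm b}_k:=\Pi_kA(k,\bar k)\le2s_k.
\]
If $\hat s$ is nonincreasing, this follows from \eqref{eq:A}. Otherwise take the $l$ that belongs to $k(s)$. For $k\ge l$ we have $A(k,\bar k)\le2A(k(s),l)\le2\hat s_k$.

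Let $\lambda>0$ be forward. There are arbitrarily late $k_0\in\TT$ such that each $l\in\TT$ has some $l'\in\TT$ with $A(k_0,l')>2A(k_0,l)$. We claim that eventually
\[
W^{\rm f}_k:=\Pi_kA(k_0,k)\le2s_k.
\]
If $\hat s$ is nonincreasing, then $A(k_0,k)\le A(k,l')\le\hat s_k$ for a suitable $l'$. Otherwise $A(k_0,k)\le2A(k(s),k)\le2\hat s_k$ for large $k$. If $k_0\ge k(s)$, the claim holds for all $k\ge k_0$ in $\TT$.

Classify the coordinates according to $|\Lambda_{ii}|$. Let $\lambda^{\rm f}$ be the largest forward value and $\lambda^{\rm b}$ the smallest backward value. Let $W=W^{\rm f}+W^{\rm b}$ be formed with these two values. If no forward value is positive, use $W^{\rm f}_k=|e_{k-1}|$. If there is no backward value, use $W^{\rm b}=0$. We have shown that
\begin{equation}\label{eq:W}
W\lesssim s\qquad\text{for all }s\in\cN.
\end{equation}
Fix a small real $\delta>0$. Take $k_0$ late, and then decrease $\bar k>\TT$ by overspill, which only decreases $W$. We may then assume the following on $[k_0,\bar k]$: the estimates of Lemma~\ref{lem:reduced} hold, the order of the $|\Lambda_{ii}|$ is constant, $W_k\le\delta s_{0,k}$, and $\sum(\epsilon_k+|e_k|/s_{0,k+1})\le\delta$.

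\subsection{Continuation}
The rest of the argument is finite-dimensional and is used by transfer on $[k_0,\bar k]$. Let $\Omega$ be the open set of sequences $v$ with
\[
|v_k-u_k|<s_{0,k},\qquad\textstyle\sum|v_{k+1}-S_k(v_k)|/s_{0,k+1}<2\delta.
\]
For $v\in\Omega$ consider the linear equation
\begin{equation}\label{eq:lin}
\zeta_{k+1}=DS_k(v_k)\zeta_k-e_k.
\end{equation}
In the coordinates $\eta_k=Q_k(v_k)^{-1}\zeta_k$, it becomes
\[
\eta_{k+1}=\Lambda_k\eta_k+F_k\eta_{k+1}+f_k,\qquad F_k=I-Q_k^{-1}(I+E_k)^{-1}Q_{k+1}.
\]
Here $\sum|F_k|\le C\delta$ and $|f_k|\le C|e_k|$, where $C$ denotes real constants depending only on $d$. We require the forward coordinates of $\eta_{k_0}$ and the backward coordinates of $\eta_{\bar k}$ to vanish.

Let $\mu_k>0$ be any weights with $\lambda_k^{\rm f}\le\mu_{k+1}/\mu_k\le\lambda^{\rm b}_k$. Solve each coordinate starting from the end at which it vanishes. For small $\delta$ this is a contraction in the norm $\max|\eta_k|/\mu_k$. So there is a unique solution $\zeta(v)$, it is continuous in $v$, and
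\[
\max|\eta_k|/\mu_k\le C\sum|f_k|/\mu_{k+1}.
\]
By linearity we may treat one term $f_j$ at a time. For it, take $\mu_{j+1}=1$, with ratios $\lambda^{\rm b}$ before $j+1$ and $\lambda^{\rm f}$ after. In the degenerate cases let the ratios tend to $\infty$ or $0$. Summing over $j$ gives $|\zeta_k(v)|\le CW_k$.

By Peano's theorem, solve $dv/d\theta=\zeta(v)$ with $v(0)=u$. By \eqref{eq:lin},
\[
v_{k+1}-S_k(v_k)=(1-\theta)e_k,\qquad|v_k-u_k|\le CW_k\le C\delta s_{0,k}\qquad(0\le\theta\le1).
\]
So the solution stays in a compact subset of $\Omega$ and extends to $\theta=1$. By \eqref{eq:W}, $\tilde u=v(1)$ has the required properties.

\end{document}
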